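# Sharp centrality thresholds and iteration bounds for sufficient LCPs in the class of deterministic Newton-type algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

Darvay, Illés and Majoros asked whether a short-step interior-point algorithm (IPA) for $\mathcal P_*(\kappa)$ linear complementarity problems (LCPs) can have a centrality threshold $\tau$ independent of $\kappa$. We study all deterministic algorithms that access the matrix only by solving Newton systems, with arbitrary coefficients and right-hand sides, and that must reduce the proximity to the central path from $\tau$ to $\tau/2$. For a fixed number $k$ of systems, the largest threshold valid in all dimensions has order $(1+\kappa)^{-2^{k-1}/(2^k-1)}$. Thus the usual order $1/(1+\kappa)$ is optimal for one system. A constant threshold costs $\Theta(\sqrt{1+\kappa})$ systems. In the same model, halving the duality gap from a central point takes $\Theta(\min\{n,\sqrt{(1+\kappa)n}\})$ systems in the worst case. The lower bounds place no restriction on the search directions or the intermediate iterates. For algorithms that may read the matrix, we show that polynomial-time centering from a threshold of order $(1+\kappa)^{-c}$, with $c<1/2$, would solve all $P$-matrix LCPs in polynomial time.

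**Keywords** Interior-point algorithm · Sufficient linear complementarity problem · Handicap · Centrality threshold · Oracle complexity

## 1 Introduction

An LCP is specified by $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$. It asks for vectors $x,s$ with

$$-Mx+s=q,\qquad xs=0,\qquad x,s\ge0,\tag{1}$$

where products of vectors are taken componentwise.

Following Kojima et al. [13], we write $M\in\mathcal P_*(\kappa)$, where $\kappa\ge0$, if every $u\in\mathbb R^n$ satisfies

$$(1+4\kappa)\sum_{u_i(Mu)_i>0}u_i(Mu)_i+\sum_{u_i(Mu)_i<0}u_i(Mu)_i\ge0.\tag{2}$$

The least such $\kappa$ is the *handicap* of $M$. Väliaho [19] completed the proof that the matrices with finite handicap are exactly the sufficient matrices of Cottle et al. [4]. The handicap can be exponential in the input size [8].

The IPA of Kojima et al. halves the duality gap in $O((1+\kappa)\sqrt n)$ iterations. Recently, Ma, Végh and Vladu [15] obtained $O(\min\{(1+\kappa)\sqrt n,\ n^{9/8}\sqrt{1+\kappa}\})$. E.-Nagy and Végh [10] replaced the handicap by its best value under diagonal rescaling, at a polynomial cost.

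Many search directions come from Darvay's algebraically equivalent transformation (AET) technique [6], which applies Newton's method to $\varphi(xs/\mu)=\varphi(e)$. Darvay, Illés and Majoros [7] analysed $\varphi(t)=t-\sqrt t$ for sufficient LCPs, with the centrality threshold $\tau=1/(4\kappa+2)$. Later analyses of whole classes of transformations use thresholds of the same order [11, 14]. The last question in [7] is whether some short-step IPA has a threshold independent of $\kappa$. The authors expected a negative answer.

We confirm this expectation for deterministic algorithms that learn about $M$ only through Newton systems and must halve the proximity to the central path. With $k$ systems, the threshold is $O(k/\sqrt{1+\kappa})$. For each fixed $k$ we determine its exact order, whose exponents for $k=1,2,3,\dots$ are $-1,-2/3,-4/7,\dots$. Some requirement of progress towards the path is needed, since a method can start at a constant distance and follow a weighted path [5].

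The same construction determines the cost of halving the gap in this model. It is

$$\Theta\big(\min\{n,\sqrt{(1+\kappa)n}\}\big)$$

systems. Hence no choice of AET, kernel function, weights, rescaling or higher-order correction removes the handicap from the number of systems. For $\kappa\ge n$, nothing in the model is more than a constant factor better than recovering the whole matrix.

The lower bounds for linear optimization in [1, 9, 18] concern prescribed directions or neighborhoods of the central path. Our proof uses a resisting oracle, in the tradition of Nemirovsky and Yudin [17], together with the potential function of Batson, Spielman and Srivastava [2]. The hard matrices are relatives of Murty's triangular matrix [16].

To show sharpness, we analyse Darvay's square root direction [5, 6] in the target-following framework of [12]. The closest earlier result is that of [15], where Newton steps are shown to converge quadratically in a weighted norm, independently of $\kappa$. We use a different argument, which loses no factor depending on $n$.

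The paper is organized as follows. Sect. 2 defines the class of algorithms and states the two main theorems. Sect. 3 contains the lower bound, and Sect. 4 the matching IPA. In Sect. 5 we derive the main theorems and consider algorithms that read the matrix. Sect. 6 concludes. Notation and quoted results are collected in the Appendix.

## 2 Newton systems and centrality thresholds

Throughout the paper, $K:=\sqrt{1+4\kappa}$.

### 2.1 The class of algorithms

A *Newton-type algorithm* is a deterministic procedure that receives $n$, $\kappa$, $\mu>0$ and a point $(x^0,s^0)\in\mathcal F^+$. It obtains information about $M$ only through *queries*. In a query it chooses $a,b,r\in\mathbb R^n$ and receives the solution of

$$-M\Delta x+\Delta s=0,\qquad a\Delta x+b\Delta s=r,\tag{3}$$

or the message that the system is singular. The queries and the output may be arbitrary functions of the input and the earlier answers. Only queries are counted.

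Every AET or kernel direction is one query with $a=s$ and $b=x$. Other choices of $a,b$ give rescaled systems and systems at points outside the orthant. A nonzero residual in the first equation can be moved into $r$. The choice $a=e$, $b=0$ gives the product $Mr$.

The vector $q$ is not needed as input, because feasibility means $s-s^0=M(x-x^0)$ and $x,s\ge0$. It can be computed with one query. If it is supplied in advance, our lower bounds therefore hold with $k+1$ in place of $k$.

### 2.2 Centrality measure and main results

We use the measure associated with $\varphi(t)=\sqrt t$:

$$\delta(x,s;\mu)=\|e-v\|,\qquad v=\sqrt{xs/\mu}.$$

Dividing $x,s,q$ by $\sqrt\mu$, we assume $\mu=1$ in all proofs.

We call $\tau\in(0,\frac12]$ a *$k$-admissible threshold* for $\kappa$ if some Newton-type algorithm has the following property. For every $n$, every $M\in\mathcal P_*(\kappa)$ and every starting point with $\delta\le\tau$, it makes at most $k$ queries and returns a point of $\mathcal F^+$ with $\delta\le\tau/2$.

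**Theorem 1** *Let $\kappa\ge0$, $k\ge1$ and $p_k=2^k/(2^k-1)$. There is an absolute constant $c_0>0$ such that the following hold.*

*(i) Every $k$-admissible threshold satisfies*

$$\tau\le\min\left\{\frac{8k}{K},\ \Big(\frac{88k}{K}\Big)^{p_k}\right\}.$$

*(ii) Every positive $\tau\le(c_0/K)^{p_k}$ is $k$-admissible.*

*(iii) If $1/K\le\tau\le\frac12$, the least $k$ for which $\tau$ is $k$-admissible is $\Theta(\tau K+\log\log(4/\tau))$.*

For $k=1$ the optimal order is $1/(1+4\kappa)$, which is the order used in [7].

Let $N(n,\kappa)$ be the least number of queries with which a Newton-type algorithm, started at the $\mu$-center of any $n$-dimensional $\mathcal P_*(\kappa)$-LCP, returns a point of $\mathcal F$ with $x^Ts\le n\mu/2$.

**Theorem 2** *There is an absolute constant $c_1$ such that, for all $n\ge1$ and $\kappa\ge0$,*

$$\frac1{133}\min\{n,K\sqrt n\}\le N(n,\kappa)\le\min\{n,c_1K\sqrt n\}.$$

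## 3 The lower bound and its analysis

Both lower bounds follow from a limit on how far $k$ queries can move the vector $\sqrt{xs}$.

**Theorem 3** *Let $1\le k\le\min\{n/60,\ K\sqrt n/8\}$. Let $g$ be a unit vector whose support $G$ has at most $3n/4$ elements, and let $v^0>0$ satisfy $v_i^0=1$ for $i\notin G$. Suppose that a Newton-type algorithm started at $x^0=s^0=v^0$ makes at most $k$ queries and returns a point of $\mathcal F$ for every $M\in\mathcal P_*(\kappa)$.*

*Then there is a $P$-matrix $M\in\mathcal P_*(\kappa)$ for which the output satisfies*

$$T\le k\Big(3+\frac{13\delta}{\sqrt n}\Big),\qquad \min\{T,1\}\le11\,\delta^{1/2^k},\tag{4}$$

*where $v=\sqrt{xs}$, $\delta=\|e-v\|$ and $T=K|g^T(v-v^0)|$.*

In the construction, a displacement along $g$ is amplified by $K$ and passed through a chain of pairs of coordinates. Nonnegativity forces each pair to pass most of a large displacement to the next pair. Each query, however, reveals only one more pair.

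### 3.1 A family of sufficient matrices

Put $y=(\Delta x+\Delta s)/2$ and $t=(\Delta s-\Delta x)/2$. Let $U$ be strictly triangular after a permutation of the indices, and define

$$M(U)=(I+U)(I-U)^{-1}.$$

In the same ordering this matrix is triangular with unit diagonal, so it is a $P$-matrix. The equation $\Delta s=M(U)\Delta x$ is equivalent to $t=Uy$.

For such a matrix, (3) is singular exactly when some $a_i+b_i$ vanishes. Otherwise it becomes

$$y=\rho+\gamma t,\qquad t=Uy,\qquad\text{where }\ \rho=\frac r{a+b},\quad\gamma=\frac{a-b}{a+b}.\tag{5}$$

Fix an index $f\notin G$. A *chain of length $j$* consists of the following data:

- disjoint pairs of indices $P_1,\dots,P_j$ outside $G\cup\{f\}$;
- the *pool* $J$, formed by all remaining indices outside $G\cup\{f\}$;
- a unit vector $\sigma^l$ supported on $P_l$, for each $l\le j$;
- a vector $z^c$ supported on $J$, for each $c\in P_1\cup\dots\cup P_j$.

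Let $\beta=\sqrt{k/(k+1)}$ and $h_l(y)=\sum_{c\in P_l}|\sigma_c^l|\,(z^c)^Ty$. Define linear forms by

$$T_1(y)=Kg^Ty,\qquad T_{l+1}(y)=\beta\big(|\sigma^l|^Ty-h_l(y)\big)\quad(1\le l\le j),\tag{6}$$

and put $U_jy=\sum_{l\le j}T_l(y)\sigma^l$. For a chain of length $k$, also put

$$U'y=U_ky+T_{k+1}(y)e_f.$$

These matrices are strictly triangular in the order $G,J,P_1,P_2,\dots,f$.

**Lemma 1** *Suppose that a chain of length $k$ satisfies*

$$\sum_c\big((z^c)^Ty\big)^2\le\frac{60k}{n}\|y_J\|^2\qquad\text{for all }y.\tag{7}$$

*Then $M(U_k)$ and $M(U')$ belong to $\mathcal P_*(\kappa)$.*

*Proof* Set $w_i=K^2$ on $G\cup J$ and $w_i=1$ elsewhere. The Cauchy–Schwarz inequality gives

$$T_{l+1}(y)^2\le\|y_{P_l}\|^2+k\,h_l(y)^2,\qquad\sum_lh_l(y)^2\le\frac{60k}{n}\|y_J\|^2.\tag{8}$$

Let $t=U_ky$ or $t=U'y$. Since $60k^2/n\le K^2$,

$$\sum_iw_it_i^2\le\sum_{l=1}^{k+1}T_l(y)^2\le K^2\|y_G\|^2+\sum_l\|y_{P_l}\|^2+K^2\|y_J\|^2\le\sum_iw_iy_i^2.$$

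As $\Delta x\Delta s=y^2-t^2$, this says that $\sum_iw_iu_i(Mu)_i\ge0$ for all $u$. The bounds $1\le w_i\le1+4\kappa$ now imply (2). $\square$

### 3.2 Selecting the indices

The vectors $z^c$ will hide each new pair from the earlier queries. The next lemma lets us choose the pairs one at a time while keeping (7). It adapts the upper barrier argument of [2] to a shrinking set of coordinates.

**Lemma 2** *Let $|J|\ge n/5$, let $V\subseteq\mathbb R^J$ be a subspace, and let $S$ be a positive semidefinite operator on $V$. Assume*

$$S\prec\lambda I,\qquad\Phi:=\operatorname{tr}(\lambda I-S)^{-1}\le\frac n{20},\qquad\lambda':=\lambda+\frac{20}n\le1.$$

*Then there is $c\in J$ such that deletion of coordinate $c$, written $y\mapsto y'$, maps $V$ bijectively onto its image $V'$. Moreover, the symmetric operator $S'$ on $V'$ defined by $y'^TS'y'=y^TSy+y_c^2$ satisfies*

$$S'\prec\lambda'I,\qquad\operatorname{tr}(\lambda'I-S')^{-1}\le\Phi.$$

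*Proof* The case $V=\{0\}$ is trivial. Otherwise put $\Delta=20/n$ and $A=(\lambda'I-S)^{-1}$. Comparing eigenvalues gives

$$\operatorname{tr}A+\Delta\operatorname{tr}A^2\le\Phi.$$

Let $u_c$ be the orthogonal projection of $e_c$ onto $V$. Then $\sum_cu_cu_c^T=I$ on $V$, so

$$\sum_{c\in J}\left(\frac{2u_c^TA^2u_c}{\Delta\operatorname{tr}A^2}+2u_c^TAu_c\right)=\frac2\Delta+2\operatorname{tr}A\le\frac n5\le|J|.$$

Choose $c$ whose summand is at most 1, and write $u=u_c$. The first term of the summand is positive unless $u=0$, so $2u^TAu<1$. Hence $B=A^{-1}-2uu^T$ is positive definite. The Sherman–Morrison formula yields

$$\operatorname{tr}B^{-1}=\operatorname{tr}A+\frac{2u^TA^2u}{1-2u^TAu}\le\operatorname{tr}A+\Delta\operatorname{tr}A^2\le\Phi.$$

For nonzero $y\in V$ we have

$$\lambda'\|y'\|^2-y^TSy-y_c^2=y^TA^{-1}y-(1+\lambda')y_c^2\ge y^TBy>0.$$

Thus the deletion map $E:V\to V'$ is bijective, and $E^T(\lambda'I-S')E\succeq B$. It follows that $S'\prec\lambda'I$ and $(\lambda'I-S')^{-1}\preceq EB^{-1}E^T$. Since $\|E\|\le1$, the trace is at most $\Phi$. $\square$

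### 3.3 Analysis of an arbitrary algorithm

*Proof of Theorem 3* A query with some $a_i+b_i=0$ is declared singular, which is correct for every $M(U)$. Adding dummy queries if necessary, we assume that there are exactly $k$ other queries. Let $\rho^j,\gamma^j$ be their data in (5), and let $(y^j,t^j)$ be our answers.

**Step 1: the invariant.** After query $j$ we shall have a chain of length $j$ such that

$$t^l=U_jy^l,\qquad T_{j+1}(y^l)=0\qquad(1\le l\le j).\tag{9}$$

In particular, $t^l=0$ and $y^l=\rho^l$ on the current pool $J$. All vectors $z^c$ will lie in

$$V=\operatorname{span}\{\rho^1_J,\dots,\rho^j_J\}.$$

We regard $S=\sum_cz^c(z^c)^T$ as an operator on $V$. We also maintain a number $\lambda$ with $S\prec\lambda I$, and put $\Phi=\operatorname{tr}(\lambda I-S)^{-1}$. Initially the chain is empty, $V=\{0\}$ and $\lambda=20k/n$.

**Step 2: choosing a pair.** When query $j$ arrives, add $\rho^j_J$ to $V$. This adds at most one zero eigenvalue to $S$, so $\Phi$ grows by at most $1/\lambda\le n/(20k)$.

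Apply Lemma 2 and delete the selected index $c$ from $J$. Because $V\to V'$ is bijective, each linear form on $V$ is represented by a unique vector of $V'$. Replace each existing vector $z$ by the representative of $y\mapsto z^Ty$. Let $z^c$ represent $y\mapsto y_c$. The new operator is then the $S'$ of Lemma 2, and we replace $\lambda$ by $\lambda'$.

Perform one more deletion in the same way, and let $P_j$ consist of the two deleted indices.

The hypotheses of Lemma 2 hold at each of the $2k$ deletions, since

$$|J|\ge\frac n4-2k\ge\frac n5,\qquad\Phi\le k\cdot\frac n{20k}=\frac n{20},\qquad\lambda'\le\frac{20k}n+2k\cdot\frac{20}n=\frac{60k}n\le1.$$

The last bound also shows that the final chain satisfies (7).

**Step 3: answering the query.** Choose a unit vector $\sigma^j$ supported on $P_j$ such that

$$\sum_{c\in P_j}\gamma_c^j\,\sigma_c^j\,|\sigma_c^j|=0.\tag{10}$$

Such a vector exists because the left-hand side is an odd continuous function on a circle. Answer the query with the solution of (5) for $U=U_j$.

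We verify (9). By construction,

$$(z^c)^T\rho^l=\rho_c^l\qquad(c\in P_j,\ l\le j).\tag{11}$$

Let $l<j$. On the old pool, $y^l$ equals $\rho^l$ and belongs to $V$. The replacements in Step 2 therefore preserve $T_1(y^l),\dots,T_j(y^l)$. Since $T_j(y^l)=0$, we obtain $t^l=U_jy^l$. Equation (11) gives $T_{j+1}(y^l)=0$.

For the new answer, $y^j=\rho^j$ on the new pool, and $y_c^j=\rho_c^j+\gamma_c^j\sigma_c^jT_j(y^j)$ on $P_j$. Equations (10) and (11) give $T_{j+1}(y^j)=0$.

**Step 4: the output.** By (9), all answers are correct for both $M(U_k)$ and $M(U')$. By Lemma 1, both matrices belong to $\mathcal P_*(\kappa)$. In each case take $q=s^0-Mx^0$. The algorithm returns the same point $(x,s)$ on the two problems, and this point is feasible for both.

Form $y,t$ from $\Delta x=x-x^0$ and $\Delta s=s-s^0$, and abbreviate $T_l=T_l(y)$ and $h_l=h_l(y)$. Then $U_ky=t=U'y$, so

$$T_{k+1}=0.$$

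On $G\cup J$ we have $t=0$, and therefore $x=s=v$ and $y=v-v^0$. This gives $|T_1|=T$ and $\|y_J\|\le\delta$. For $c\in P_l$, the identities $x_c=1+y_c-t_c$ and $s_c=1+y_c+t_c$, together with $x_c,s_c\ge0$, give

$$1+y_c=\sqrt{v_c^2+(\sigma_c^lT_l)^2}.\tag{12}$$

In particular, $y_c\ge|\sigma_c^lT_l|-1$, so $|\sigma^l|^Ty\ge|T_l|-\sqrt2$. By (6),

$$|T_l|\le\beta^{-1}|T_{l+1}|+\sqrt2+|h_l|.$$

We have $\beta^{-k}<1.65$, and (8) gives $\sum_l|h_l|\le k\delta\sqrt{60/n}$. Hence

$$T\le1.65\,k\big(\sqrt2+\delta\sqrt{60/n}\big)\le k\Big(3+\frac{13\delta}{\sqrt n}\Big).$$

For the second inequality in (4), we may assume $\delta\le1$. Put $m_l=\min\{|T_l|,1\}$. From (12) and the triangle inequality,

$$y_c\ge\sqrt{1+(\sigma_c^lT_l)^2}-1-|1-v_c|.$$

One entry of $|\sigma^l|$ is at least $1/\sqrt2$. Therefore

$$|\sigma^l|^Ty\ge\frac{\sqrt{1+m_l^2/2}-1}{\sqrt2}-\|(e-v)_{P_l}\|\ge\frac{m_l^2}7-\|(e-v)_{P_l}\|.$$

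Also $|h_l|\le\|(e-v)_J\|$ by (8), and $\beta^{-1}\le\sqrt2$. Using (6), we get $m_l^2\le7\sqrt2\,(|T_{l+1}|+\delta)$. As $m_l\le1$, it follows that

$$m_l^2\le10(m_{l+1}+\delta).$$

Starting from $m_{k+1}=0$, induction gives $m_{k+1-i}\le11\delta^{1/2^i}$, because $10(11+1)\le11^2$. The case $i=k$ completes the proof. $\square$

## 4 The IPA and its analysis

We apply Newton's method to $\sqrt{xs}=\omega$ for a sequence of targets $\omega$.

> **Algorithm 1: Full-step target following with the square root AET**
>
> **Input** $(x^0,s^0)\in\mathcal F^+$ and targets $\omega^0,\omega^1,\dots$
>
> **for** $j=0,1,\dots$ **do**
>
> $\quad v^j:=\sqrt{x^js^j}$;
>
> $\quad$solve (3) with $a=s^j$, $b=x^j$, $r=2v^j(\omega^j-v^j)$;
>
> $\quad(x^{j+1},s^{j+1}):=(x^j,s^j)+(\Delta x,\Delta s)$;
>
> **end for**

### 4.1 Scaling and some bounds

For $d>0$ and $D=\operatorname{diag}(d)$, define

$$R(d)=(I-DMD)(I+DMD)^{-1}.$$

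The inverse exists by (R1) of the Appendix. Put $d^j=\sqrt{x^j/s^j}$, and define $\xi^j$ by

$$\omega^j\xi^j=R(d^j)(\omega^j-v^j).\tag{13}$$

In step $j$, the half-sum of $\Delta x/d^j$ and $d^j\Delta s$ is $\omega^j-v^j$, and their half-difference is $\omega^j\xi^j$. Consequently,

$$x^{j+1}=d^j\omega^j(e+\xi^j),\qquad s^{j+1}=\frac{\omega^j(e-\xi^j)}{d^j}.$$

If $\omega^j>0$ and $\|\xi^j\|<1$, the step is strictly feasible and

$$v^{j+1}=\omega^j\sqrt{e-(\xi^j)^2},\qquad d^{j+1}=d^j\sqrt{\frac{e+\xi^j}{e-\xi^j}}.\tag{14}$$

The analysis uses the transposed system. Observe that

$$\psi=R(d)^T\chi\iff\frac{\chi-\psi}d=M^T\big(d(\chi+\psi)\big).\tag{15}$$

**Lemma 3** *Let $M\in\mathcal P_*(\kappa)$, $d>0$, $X,Y\in\mathbb R^{n\times m}$ and $\Psi=R(d)^TX$. With subscripts denoting rows, put*

$$\alpha_i=\|X_i-Y_i\|,\qquad\ell_i=\|X_i\|+\|\Psi_i\|,\qquad Q=\sum_i\frac{\alpha_i^2}{\ell_i},$$

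*where $0/0=0$. Then every column of $\Psi$ has norm at most $100K(\|Y\|_F+Q)$.*

*Proof* Let $w$ be a standard Gaussian vector in $\mathbb R^m$. Set $\chi=Xw$, $\psi=\Psi w$ and

$$\mathcal B=\{i:|\psi_i|<2|\chi_i|\}.$$

By (R2), $M^T\in\mathcal P_*(\kappa)$. Thus (2) and (15) give

$$\sum_i(\psi_i^2-\chi_i^2)_+\le K^2\sum_i(\chi_i^2-\psi_i^2)_+\le K^2\|\chi_{\mathcal B}\|^2.$$

Outside $\mathcal B$ we have $\psi_i^2\le\frac43(\psi_i^2-\chi_i^2)$, while on $\mathcal B$ we have $\psi_i^2\le4\chi_i^2$. Hence $\|\psi\|^2\le\frac{16}3K^2\|\chi_{\mathcal B}\|^2$.

Conditioning on $w_l$ and applying Jensen's inequality gives $\mathbb E\|\psi\|\ge\sqrt{2/\pi}\,\|\Psi e_l\|$. Therefore

$$\|\Psi e_l\|\le3K\,\mathbb E\|\chi_{\mathcal B}\|.\tag{16}$$

We next show that

$$\mathbb E\big(|\chi_i|\mathbf 1_{i\in\mathcal B}\big)\le8\|X_i\|^2/\ell_i.\tag{17}$$

This is trivial if $X_i=0$. If $\|\Psi_i\|<4\|X_i\|$, it follows from $\mathbb E|\chi_i|\le\|X_i\|$.

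In the remaining case, write $\chi_i=c\psi_i+h$, where $|c|\le\frac14$ and $h$ is a centered Gaussian variable independent of $\psi_i$, with $\mathbb Eh^2\le\|X_i\|^2$. If $i\in\mathcal B$, then $|\psi_i|<4|h|$ and $|\chi_i|\le2|h|$. Given $h$, the first event has probability at most $8|h|/(\sqrt{2\pi}\|\Psi_i\|)$. The expectation in (17) is therefore at most $16\|X_i\|^2/(\sqrt{2\pi}\|\Psi_i\|)$. Since $\ell_i\le\frac54\|\Psi_i\|$, (17) follows.

Rows with $\alpha_i\le\|Y_i\|$ satisfy $\|X_i\|\le2\|Y_i\|$, so together they contribute at most $2\|Y\|_F$ to $\mathbb E\|\chi_{\mathcal B}\|$. The other rows satisfy $\|X_i\|\le2\alpha_i$. On these rows we bound the Euclidean norm by the sum of absolute values and apply (17). We obtain

$$\mathbb E\|\chi_{\mathcal B}\|\le2\|Y\|_F+32Q,$$

and (16) finishes the proof. $\square$

### 4.2 Analysis of the full-step IPA

In the next theorem the factor $K$ multiplies the change of target, but not the error left by the previous step.

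**Theorem 4** *Let $M\in\mathcal P_*(\kappa)$, $C=4000$, $\omega^{-1}=v^0$ and $\varepsilon_{-1}=0$. Suppose that, for all $j\ge0$, we have $\omega^j\in[\frac12,2]^n$, $0<\varepsilon_j\le\frac14$ and*

$$\varepsilon_j\ge C\big(K\|\omega^j-\omega^{j-1}\|+\varepsilon_{j-1}^2\big).\tag{18}$$

*Then all iterates of Algorithm 1 are strictly feasible, and $\|\xi^j\|\le\varepsilon_j$.*

*Proof* Assume the bound for $j<N$. Then $(x^N,s^N)\in\mathcal F^+$ and $\xi^N$ is defined. We may suppose $\xi^N\ne0$. Put $\zeta^j=\xi^j/\varepsilon_j$.

We construct matrices $X^j$, $Y^j$ and $\Psi^j=R(d^j)^TX^j$ for $j=N,N-1,\dots,0$. Write $\alpha^j,\ell^j,Q_j$ for the corresponding quantities in Lemma 3. Start with the single column

$$X^N=Y^N=\xi^N/\|\xi^N\|,$$

so that $Q_N=0$.

For $j<N$, define

$$\widetilde X_i=\frac{X_i^{j+1}+\xi_i^j\Psi_i^{j+1}}{\sqrt{1-(\xi_i^j)^2}},\qquad\widetilde\Psi_i=\frac{\Psi_i^{j+1}+\xi_i^jX_i^{j+1}}{\sqrt{1-(\xi_i^j)^2}}.$$

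By (14) and (15), $\widetilde\Psi=R(d^j)^T\widetilde X$. The inverse transformation has the same form with $-\xi_i^j$ in place of $\xi_i^j$. Since $|\xi_i^j|\le\varepsilon_j\le\frac14$, we get

$$\|\widetilde X_i\|+\|\widetilde\Psi_i\|\ge\tfrac34\ell_i^{j+1},\qquad\|\widetilde X_i-X_i^{j+1}\|\le2|\xi_i^j|\ell_i^{j+1}\le|\zeta_i^j|\ell_i^{j+1}.$$

Now append one column:

$$X^j=\big[\tfrac18\widetilde X,\ \ \ell^{j+1}\zeta^j\big],\qquad Y^j=\big[\tfrac18Y^{j+1},\ \ 0\big].$$

Then $\|Y^j\|_F\le1$, and

$$\ell_i^j\ge\tfrac3{32}\ell_i^{j+1},\qquad(\alpha_i^j)^2\le\tfrac1{32}(\alpha_i^{j+1})^2+\tfrac{33}{32}(\ell_i^{j+1}\zeta_i^j)^2.\tag{19}$$

In particular, $\ell_i^j=0$ implies $\alpha_i^j=0$, by downward induction.

Define $B_{-1}=0$, $B_N=\|\zeta^N\|$ and

$$B_j=\sum_i\ell_i^{j+1}(\zeta_i^j)^2\quad(0\le j<N),\qquad B=\max_{j\le N}B_j.$$

From (19), $Q_j\le\frac13Q_{j+1}+11B_j$. Hence $Q_j\le\frac{33}2B$ for all $j$.

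Let $\chi^j$ and $\psi^j$ be the last columns of $X^j$ and $\Psi^j$. Using $\omega^j\ge\frac12e$ and (13), we obtain

$$\tfrac12\varepsilon_jB_j\le(\chi^j)^T(\omega^j\xi^j)=(\psi^j)^T(\omega^j-v^j)\qquad(0\le j\le N).$$

For $j\ge1$, (14) gives $0\le\omega^{j-1}-v^j\le2(\xi^{j-1})^2$. For $j=0$ this difference vanishes. Since $|\psi^j|\le\ell^j$, Lemma 3 yields

$$\tfrac12\varepsilon_jB_j\le100K\big(1+\tfrac{33}2B\big)\|\omega^j-\omega^{j-1}\|+2\varepsilon_{j-1}^2B_{j-1}.$$

By (18), $B_j\le(200+3304B)/4000$. Taking the maximum over $j$ gives $B<1$. In particular, $\|\xi^N\|\le\varepsilon_N$. $\square$

## 5 Complexity analysis

### 5.1 Newton-type algorithms

We first record how Algorithm 1 reaches a target. Suppose $v^0,\omega\in[\frac12,2]^n$. Divide the segment from $v^0$ to $\omega$ into

$$m=\max\big\{1,\lceil4C^2K\|\omega-v^0\|\rceil\big\}\tag{20}$$

equal steps, and keep the target fixed afterwards. Condition (18) holds with

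$$\varepsilon_j=\frac1{2C}\quad(0\le j<m),\qquad\varepsilon_{m-1+i}=\frac{2^{-2^i}}C\quad(i\ge0).\tag{21}$$

Whenever $\omega^j=e$, (14) shows that the next iterate has $\delta\le\varepsilon_j^2$.

*Proof of Theorem 1* (i) Apply Theorem 3 with $n=64k^2$, $g=e_1$ and $v^0=e+\tau e_1$. The output has $\delta\le\tau/2$, so $T\ge K\tau/2$. From (4),

$$\frac{K\tau}2\le4k,\qquad\min\Big\{\frac{K\tau}2,1\Big\}\le11\tau^{1/2^k}.\tag{22}$$

The first inequality is $\tau\le8k/K$. It also implies $K\tau/2\le4k\min\{K\tau/2,1\}$. The second inequality then gives $\tau^{1-1/2^k}\le88k/K$.

(ii) Take $c_0=C^{-2}$ and $\omega^j=e$ for all $j\ge0$. Since $C^2K\tau\le1$, Theorem 4 applies with $\varepsilon_j=(C^2K\tau)^{2^j}/C$. After $k$ queries,

$$\delta\le\varepsilon_{k-1}^2=\frac{(C^2K\tau)^{2^k}}{C^2}\le\frac\tau{C^2}\le\frac\tau2.$$

(iii) Equations (20) and (21), with $\omega=e$, give the upper bound. For the lower bound, (22) and $K\tau\ge1$ give

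$$k\ge\frac{K\tau}8,\qquad2^k\ge\frac{\log(1/\tau)}{\log22}.$$

Together with $k\ge1$, these inequalities prove the claim. $\square$

*Proof of Theorem 2* Use (20) with $v^0=e$ and $\omega=e/\sqrt2$. By (14), the gap is at most $n/2$ after $O(K\sqrt n)$ queries. Alternatively, $n$ queries reveal $M$, after which the algorithm can return the $\frac12$-center. This proves the upper bound.

Let $k=N(n,\kappa)$. We have $k\ge1$, since only the starting point is feasible for both $M=I$ and $M=2I$. If $k>\min\{n/60,K\sqrt n/8\}$, there is nothing more to prove.

Otherwise $n\ge60$. Apply Theorem 3 with $v^0=e$ and with $g$ positive and constant on a set $G$ of $\lfloor3n/4\rfloor\ge11n/15$ indices. The output has $\|v\|^2\le n/2$, so $\delta^2\le3n/2$ and

$$T\ge K\sqrt n\,\big(\sqrt{11/15}-\sqrt{1/2}\big)\ge K\sqrt n/7.$$

By (4), $T\le19k$. Hence $k\ge K\sqrt n/133$. $\square$

### 5.2 Algorithms that read the matrix

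The problems of Sect. 3 are easy once their matrices are known. The next theorem gives conditional evidence that reading the matrix does not permit a threshold much larger than $1/K$ either.

**Theorem 5** *Fix $\eta\in(0,1)$. For integers $K$, let $\tau(K)$ be a rational number computable in polynomial time, with $K^{\eta-1}\le\tau(K)\le\frac12$ for all large $K$.*

*Suppose that a polynomial-time algorithm, given $K$ in binary, a rational $\mathcal P_*((K^2-1)/4)$-LCP and a rational point of $\mathcal F^+$ with $\delta(x,s;1)\le\tau(K)$, returns a feasible point with $\delta(x,s;1)\le\tau(K)/2$. Then all rational $P$-matrix LCPs can be solved in polynomial time.*

*Proof* Let $(M,q)$ be a $P$-matrix LCP of encoding length $L$. Its principal minors are at least $2^{-\operatorname{poly}(L)}$, so $M-cI$ is a $P$-matrix for some explicit $c=2^{-\operatorname{poly}(L)}$. By (R3), $M-cI\in\mathcal P_*((K_0^2-1)/4)$ for an explicit $K_0=2^{\operatorname{poly}(L)}$.

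For a positive integer $\Gamma$, consider

$$M'=\begin{pmatrix}1&0\\-\Gamma q&M\end{pmatrix}.$$

The function $F(p)=K_0^2\sum_{p_i>0}p_i+\sum_{p_i<0}p_i$ has slopes between 1 and $K_0^2$ in each coordinate. Therefore, for all $(u_0,u)$,

$$F\big(u(Mu-\Gamma u_0q)\big)\ge c\|u\|^2-K_0^2\Gamma|u_0|\,\|q\|\,\|u\|\ge-\frac{K_0^4\Gamma^2\|q\|^2}{4c}u_0^2.$$

The new coordinate contributes $K^2u_0^2$ to (2). Thus $M'\in\mathcal P_*((K^2-1)/4)$ with $K=\Gamma H$, where $H=2^{\operatorname{poly}(L)}$ is an integer independent of $\Gamma$.

Put $\tau=\tau(K)$. Consider the LCP with matrix $M'$ defined by

$$s_0=x_0,\qquad s=Mx+e-Me+\lambda q,\qquad\lambda:=\Gamma(1+\tau-x_0).$$

The point $x_0=s_0=1+\tau$, $x=s=e$ is strictly feasible and has $\delta=\tau$. The assumed algorithm returns a point with $x_0\le1+\tau/2$ and $xs\le4e$. At that point,

$$\lambda\ge\Gamma\tau/2\ge\Gamma^\eta/(2H).$$

Divide $(x,s)$ by $\lambda$ and set the smaller entry of each pair to zero. This gives an exact solution of an LCP $(M,q')$ with $\|q'-q\|\le2^{\operatorname{poly}(L)}/\lambda$. By (R4), it lies within $2^{\operatorname{poly}(L)}/\lambda$ of the solution of $(M,q)$. That solution has polynomial encoding length. For a sufficiently large $\Gamma=2^{\operatorname{poly}(L)}$, continued fractions recover it exactly. $\square$

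## 6 Conclusions

For deterministic algorithms based on Newton systems, the threshold from which the proximity can be halved must depend on the handicap. We determined its order for every fixed number of systems, and showed that the order chosen in [7] is optimal for one system. We also determined, up to absolute constants, the number of systems needed to halve the duality gap.

Several questions remain open here. The lower bounds do not cover randomized algorithms or algorithms that also solve systems with $M^T$. Can either resource reduce the number of systems? Theorem 2 concerns a constant reduction of the gap. Does a reduction by a factor $\varepsilon$ require $\Omega(\min\{n,K\sqrt n\log(1/\varepsilon)\})$ systems? Finally, a query bound cannot exceed $n$, so our results do not decide whether sufficient LCPs are solvable in polynomial time.

## A Appendix

### A.1 Notations

- $e$ is the all-one vector, and $e_i$ is the $i$th unit vector.
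- Products, quotients, roots, absolute values and inequalities of vectors are componentwise.
- $y_J$ is the restriction of $y$ to $J$, and $(a)_+=\max\{a,0\}$.
- $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_F$ is the Frobenius norm.
- $\mathcal F=\{(x,s)\ge0:-Mx+s=q\}$, and $\mathcal F^+$ is its subset with $x,s>0$.
- The $\mu$-center is the point of $\mathcal F^+$ with $xs=\mu e$.
- A $P$-matrix is a matrix whose principal minors are all positive.

### A.2 Known results on $\mathcal P_*(\kappa)$-LCPs

**(R1)** If $M\in\mathcal P_*(\kappa)$ and $a,b>0$, then (3) has a unique solution. If also $\mathcal F^+\ne\emptyset$, the $\mu$-center exists and is unique for every $\mu>0$ [13].

**(R2)** If $M\in\mathcal P_*(\kappa)$, then $M^T\in\mathcal P_*(\kappa)$ [20]; see also [15, Theorem 2.6].

**(R3)** Every $P$-matrix has finite handicap [13]. A rational sufficient matrix of encoding length $L$ has handicap at most $2^{\operatorname{poly}(L)}$ [10].

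**(R4)** For a $P$-matrix, (1) has a unique solution for every $q$. This solution is a continuous piecewise linear function of $q$, whose pieces are given by inverses of principal submatrices [3]. By Cramer's rule, its Lipschitz constant is at most $2^{\operatorname{poly}(L)}$ when $M$ is rational of encoding length $L$.

## References

1. Allamigeon, X., Benchimol, P., Gaubert, S., Joswig, M.: Log-barrier interior point methods are not strongly polynomial. SIAM J. Appl. Algebra Geom. **2**, 140–178 (2018)
2. Batson, J., Spielman, D.A., Srivastava, N.: Twice-Ramanujan sparsifiers. SIAM J. Comput. **41**, 1704–1721 (2012)
3. Cottle, R.W., Pang, J.-S., Stone, R.E.: The Linear Complementarity Problem. Academic Press, Boston (1992)
4. Cottle, R.W., Pang, J.-S., Venkateswaran, V.: Sufficient matrices and the linear complementarity problem. Linear Algebra Appl. **114**, 231–249 (1989)
5. Darvay, Zs.: A weighted-path-following method for linear optimization. Studia Univ. Babeş-Bolyai Ser. Inf. **47**(2), 3–12 (2002)
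6. Darvay, Zs.: New interior point algorithms in linear programming. Adv. Model. Optim. **5**, 51–92 (2003)
7. Darvay, Zs., Illés, T., Majoros, Cs.: Interior-point algorithm for sufficient LCPs based on the technique of algebraically equivalent transformation. Optim. Lett. **15**, 357–376 (2021)
8. de Klerk, E., E.-Nagy, M.: On the complexity of computing the handicap of a sufficient matrix. Math. Program. **129**, 383–402 (2011)
9. Deza, A., Nematollahi, E., Terlaky, T.: How good are interior point methods? Klee–Minty cubes tighten iteration-complexity bounds. Math. Program. **113**, 1–14 (2008)
10. E.-Nagy, M., Végh, L.A.: Handicap reduction for linear complementarity problems. arXiv:2605.10701 (2026)
11. Illés, T., Rigó, P.R., Török, R.: Unified approach of interior-point algorithms for $P_*(\kappa)$-LCPs using a new class of algebraically equivalent transformations. J. Optim. Theory Appl. **202**, 27–49 (2024)
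12. Jansen, B., Roos, C., Terlaky, T., Vial, J.-Ph.: Primal-dual target-following algorithms for linear programming. Ann. Oper. Res. **62**, 197–231 (1996)
13. Kojima, M., Megiddo, N., Noma, T., Yoshise, A.: A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems. Lecture Notes in Computer Science **538**. Springer, Berlin (1991)
14. Lee, J., Yun, S.: Unified infeasible interior-point methods for $P_*(\kappa)$-linear complementarity problems via algebraically equivalent transformations. arXiv:2612.43763
15. Ma, H., Végh, L.A., Vladu, A.: Newton steps are faster for linear complementarity problems. arXiv:2611.07815 (2026)
16. Murty, K.G.: Computational complexity of complementary pivot methods. Math. Program. Study **7**, 61–73 (1978)
17. Nemirovsky, A.S., Yudin, D.B.: Problem Complexity and Method Efficiency in Optimization. Wiley, New York (1983)
18. Todd, M.J., Ye, Y.: A lower bound on the number of iterations of long-step primal-dual linear programming algorithms. Ann. Oper. Res. **62**, 233–252 (1996)
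19. Väliaho, H.: $P_*$-matrices are just sufficient. Linear Algebra Appl. **239**, 103–108 (1996)
20. Väliaho, H.: Determining the handicap of a sufficient matrix. Linear Algebra Appl. **253**, 279–298 (1997)
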